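\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbf{I}}

\title{\Large\bf Sharp Rates for Estimating Small Detection Losses and Hidden Noise in Controllable Jump-Diffusion Stochastic Master Equations}
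\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a finite-dimensional quantum system must be monitored in order to estimate a small detection loss, or the strength of a weak unobserved noise, within a fixed ratio. Call this parameter $\lambda$. We assume that the model at $\lambda=0$ is known and perfectly monitored, has invertible jump operators, and satisfies a Lie rank condition and a controllability condition. For small $\lambda$, the necessary and sufficient observation time is then shorter than the order $\lambda^{-2}$ of regular statistics. It is of order $\lambda^{-3/2}$ in the real symmetry class and $\lambda^{-2}/\log(1/\lambda)$ in the complex class. We identify the two limit experiments: a Poisson process with intensity proportional to $(x^2+u)\,dx$, and a Gaussian shift. Each depends on the system through one constant. We also obtain the leading term of the error exponents, and a filter-bank estimator that attains the optimal order without knowing the initial state. For detection losses, the hypotheses hold for self-adjoint nondemolition probes with distinct level gaps as soon as a drive connects all levels.
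\end{abstract}

\section{Introduction}

A stochastic master equation (SME) describes an open quantum system conditioned on a record of homodyne currents and photon counts~\cite{BH}. If every channel is detected with unit efficiency, pure states stay pure, and the long-time behavior of the conditional state is well understood~\cite{BFPP}. A detection loss or an unobserved noise channel destroys this property. Calibrating a nearly ideal measurement means deciding, from the record alone, how large such a defect is.

Estimation from measurement records goes back to Mabuchi~\cite{Mab}, and banks of filters have been used to estimate detection efficiencies~\cite{Six}. For finitely many hypotheses, the selection of the true one is exponentially fast~\cite{BAP,BGrP}, although outside the quantum nondemolition (QND) case the exponent is in general not explicit. Repeated QND measurements are locally asymptotically mixed normal at the square-root rate~\cite{BGP}. Square-root rates have also been proved for interior parameters estimated from many short trajectories~\cite{KN}, and for the full quantum output of an ergodic system~\cite{GK,GKG}. Our starting point is the work of Liang, Xiao, Dong and Petersen~\cite{LXDP} on jump-diffusion SMEs under QND measurements. They give conditions under which a bank of mismatched filters locates an efficiency or a coupling within a prescribed ratio, and they observe that unobserved noise is not identifiable in their setting. Measurements that are not QND are left as future work. To our knowledge, the optimal observation time near perfect detection has not been determined outside the QND case.

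In this paper $\lambda\ge0$ is a loss $1-\eta$ or the strength of an unobserved Lindblad term. We assume that the model at $\lambda=0$ is known and perfectly monitored, that its jump operators are invertible, and that its drift and diffusive operators generate $\mathfrak{sl}_N(\F)$ and define a controllable system. Here $\F=\R$ if the equation has real coefficients, and $\F=\CC$ otherwise. The relevant scale turns out to be
\[
h(\lambda)=\lambda^{3/2}\quad(\F=\R),\qquad\qquad h(\lambda)=\lambda^2\log(1+1/\lambda)\quad(\F=\CC).
\]

Under these assumptions we prove two main results. Theorem~\ref{Thm:Limit} identifies the statistical experiment formed by a record of length $\tau/h(\eps)$, with $\lambda=u\eps$ and $\eps\to0$. For $\F=\R$ it converges to the observation of a Poisson process on the line with intensity $\kappa\tau(x^2+u)\,dx$. For $\F=\CC$ it converges to a Gaussian shift with information $\kappa\tau$. The dimension, the Hamiltonian and the type of noise enter only through a constant $\kappa>0$, for which we give a formula. Theorem~\ref{Thm:Est} shows that a time of order $1/h(\lambda)$ is necessary and sufficient to estimate a sufficiently small $\lambda$ within a fixed ratio. The smallest defect that a record of length $T$ resolves is thus of order $T^{-2/3}$ or $(T\log T)^{-1/2}$, instead of $T^{-1/2}$. No feedback is used. For a dispersively measured qubit, a constant resonant drive reduces the time needed to measure a loss from $\lambda^{-2}$ to $\lambda^{-3/2}$.

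The mechanism is as follows. At $\lambda=0$, the future of the record acts on the present state $\psi$ like a rank-one measurement with outcome $z$, the retrodicted effect of~\cite{GJM}. The density of $z$ contains the factor $|\langle z,\psi\rangle|^2$, which vanishes on a set of real codimension one or two. Hidden noise fills this zero to a height of order $\lambda$. For independent samples, nonstandard rates caused by singularities of a density are classical~\cite{IH}, and the filling of zeros has been exploited in imaging~\cite{Paur}. Fractional powers are also known in perturbed products of random matrices~\cite{DH}. Here the zeros are absent at every finite horizon, since the likelihood is then strictly positive. We must also control mismatched filters over times in which the hidden noise acts an unbounded number of times. We do this with an exact Lindeberg-type interpolation, which switches the noise off after a variable time and replaces the remaining record by the single outcome $z$.

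Section~\ref{Sec:Filter} sets up the model and expands the filter to first order in $\lambda$, uniformly in time. Section~\ref{Sec:Est} derives the limit experiments, constructs the estimator, and verifies the assumptions for driven QND systems. The appendix treats calibration errors.

\textbf{Notation.} We write $\ii$ for the imaginary unit and $[n]=\{1,\dots,n\}$. For vectors, $\langle z,x\rangle=z^*x$, $P_x=xx^*/|x|^2$ and $|x\wedge y|^2=|x|^2|y|^2-|\langle x,y\rangle|^2$. For a matrix $B$, $\|B\|_1$ is the trace norm, $B^\circ$ is the traceless part, and $B[z]=\langle z,Bz\rangle$. The last notation is applied componentwise to tuples of matrices. For $u,p\in\R^n$, $u\circ p=(u_ip_i)_i$ and $|p|_1=\sum_i|p_i|$. The positive constants $C,c$ may change from line to line. They never depend on time, on $\lambda$, on $\eps$ or on initial states.

\section{Asymptotic properties of quantum filters near perfect detection}\label{Sec:Filter}

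\subsection{Stochastic master equations and standing assumptions}

Consider a system on $\CC^N$, $N\ge2$, with Hamiltonian $H$, diffusive measurement operators $L_k$, $k\in[N_D]$, jump operators $C_k$, $k\in[N_J]$, and unobserved noise operators $A_k$, $k\in[N_P]$. We allow $N_J=0$. With $\cD_X\rho=X\rho X^*-\frac12(X^*X\rho+\rho X^*X)$, put
\[
\cL=-\ii[H,\cdot\,]+\sum_k\cD_{L_k}+\sum_k\cD_{C_k},\qquad \cD=\sum_k\cD_{A_k},
\]
\[
G=-\ii H-\tfrac12\sum_kL_k^*L_k-\tfrac12\sum_kC_k^*C_k,\qquad G_0=G-\tfrac12\sum_kL_k^2 .
\]
Under a reference measure $\Q$, with expectation $\E$, let $Y_k$ and $\mathsf N_k$ be independent Wiener and unit-rate Poisson processes with filtration $(\cF_t)$. The linear SME is
\begin{equation}\label{Eq:SME}
d\sigma=(\cL+\lambda\cD)\sigma\,dt+\sum_k(L_k\sigma+\sigma L_k^*)\,dY_k+\sum_k(C_k\sigma C_k^*-\sigma)(d\mathsf N_k-dt),
\end{equation}
with left limits on the right-hand side and a density matrix $\sigma(0)=\rho$. We use the standard theory of this equation~\cite{BH}. The trace $p(t)=\Tr\,\sigma(t)$ is the $\Q$-density of the law of the record on $[0,t]$. The conditional state $\sigma(t)/p(t)$ solves the usual nonlinear jump-diffusion SME. Given $\cF_t$, the subsequent record has the law associated with this state.

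\begin{assumption}[Symmetry class and rank condition]\label{A1}
There is $\F\in\{\R,\CC\}$ such that $\ii H$, $L_k$, $C_k$ and $A_k$ have entries in $\F$, and $G_0^\circ,L_1^\circ,\dots,L_{N_D}^\circ$ generate $\mathfrak{sl}_N(\F)$ as a real Lie algebra. Every $C_k$ is invertible.
\end{assumption}

\begin{assumption}[Controllability and nontrivial noise]\label{A2}
From every nonzero $x\in\F^N$, the system $\dot x=(G_0+\sum_kv_k(t)L_k)x$, with real piecewise constant controls, reaches a dense subset of the projective space of $\F^N$. Some $A_k$ is not a multiple of $\I$.
\end{assumption}

Set $\beta=\dim_\R\F$ and
\[
\omega(\eps)=\sqrt\eps\quad(\beta=1),\qquad \omega(\eps)=\eps\log(1+1/\eps)\quad(\beta=2),\qquad h(\eps)=\eps\,\omega(\eps).
\]
The function $\omega$ is increasing and concave. Hence $\omega(x\eps)\le(1+x)\omega(\eps)$ and $h(2\eps)\ge2h(\eps)$. Also $h(\eps)/\eps^2\to\infty$ as $\eps\to0$.

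We call \eqref{Eq:SME} the \emph{nominal} model. The observed system may deviate from it slightly.

\begin{assumption}[Calibration]\label{A3}
The law $\PP_{\lambda,\rho}$ of the record is given by \eqref{Eq:SME} with $H,L_k,C_k$ replaced by operators $H^\lambda=(H^\lambda)^*$, $L_k^\lambda$, $C_k^\lambda$. The sum $d(\lambda)$ of the norms of their deviations from $H,L_k,C_k$ satisfies $d(0)=0$ and $d(\lambda)=o(\sqrt{h(\lambda)})$.
\end{assumption}

The deviations need not be known, nor have entries in $\F$. Hidden noise alone is the case $d\equiv0$. If some channels are detected with efficiency $1-\lambda$, then each of their operators $X$ is replaced by $\sqrt{1-\lambda}\,X$, and $X$ is listed among the $A_k$. In that case $d(\lambda)=O(\lambda)$, so Assumption~\ref{A3} holds.

Assumption~\ref{A1} is in force from now on, and $\sigma$ always solves the nominal equation. If $\F=\R$, the imaginary part of $\sigma(t)$ evolves separately and has trace zero. We then replace $\rho$ by its real part, so that all vectors and matrices are over $\F$.

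Let $M_{s,t}$ solve, in the variable $t$,
\[
dM=\big(G+\tfrac{N_J}{2}\I\big)M\,dt+\sum_kL_kM\,dY_k+\sum_k(C_k-\I)M\,d\mathsf N_k,\qquad M_{s,s}=\I .
\]
Put $\Phi_{s,t}B=M_{s,t}BM_{s,t}^*$, and omit the first index when $s=0$. Under $\Q$, the matrix $M_{s,t}$ is independent of $\cF_s$. It is invertible, and on bounded intervals it and its inverse have bounded moments of all orders. We have $\E M_t^*M_t=\I$ and $\E\Phi_t=e^{t\cL}$, and $\E\|\Phi_tB\|_1\le\|B\|_1$ for Hermitian $B$. Since $\Phi$ is the flow of \eqref{Eq:SME} at $\lambda=0$, variation of constants gives
\begin{equation}\label{Eq:Duhamel}
\sigma(t)=\Phi_{s,t}\sigma(s)+\lambda\int_s^t\Phi_{v,t}\cD\sigma(v)\,dv .
\end{equation}
Thus $\Phi_t^{-1}\sigma(t)$ solves a linear ordinary differential equation. In particular $\sigma(t)\neq0$, so $p(t)>0$.

\subsection{Exponential stability of the ideal filter}

The use of exterior products in the next lemma follows~\cite{BFPP}.

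\begin{lemma}[Mixing and purification]\label{Lem:Mix}
For traceless $B$ and for $x,y\in\F^N$,
\[
\|e^{t\cL}B\|_1\le Ce^{-ct}\|B\|_1,\qquad \E|M_tx\wedge M_ty|\le Ce^{-ct}|x\wedge y| .
\]
\end{lemma}

\begin{proof}
If no count occurs in $[0,1]$, then $M_1$ is a nonzero multiple of $g_1$, where $g_t\in SL_N(\F)$ solves the Stratonovich equation with drift $G_0^\circ g$ and noise fields $L_k^\circ g$. The real Lie algebra $\mathfrak{sl}_N(\F)$ is simple, so the ideal generated by the $L_k^\circ$ is all of it. This is H\"ormander's parabolic bracket condition. Hence $g_1$ has a density~\cite{Hor}, and avoids any given proper real-analytic subset of $SL_N(\F)$ almost surely.

For unit vectors $x,y\in\CC^N$ it follows that $(e^{\cL}P_x)[y]=\E|\langle y,M_1x\rangle|^2>0$. By compactness, $e^\cL\rho\ge c\I$ for all states $\rho$. Splitting a traceless Hermitian $B$ into positive and negative parts gives $\|e^\cL B\|_1\le(1-cN)\|B\|_1$. This proves the first bound.

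For orthonormal $x,y\in\F^N$ we have $\E|M_tx\wedge M_ty|\le\E|M_tx||M_ty|\le1$. At $t=1$ the first inequality is strict, because $\langle g_1x,g_1y\rangle\ne0$ almost surely. By compactness and homogeneity, there is $\gamma<1$ with $\E|M_1x\wedge M_1y|\le\gamma|x\wedge y|$ for all $x,y$. Iteration proves the second bound.
\end{proof}

We next construct the measurement that will represent the future of the record. Let $dz$ be the uniform probability measure on the unit sphere of $\F^N$. Call $\varphi$ \emph{$2$-homogeneous} if $\varphi(\xi z)=|\xi|^2\varphi(z)$ for all nonzero $\xi\in\F$.

\begin{lemma}[Backward measure]\label{Lem:Nu}
There is a measure $\nu(dz)=f(z)\,dz$, with $f\ge0$ smooth and phase invariant, such that $\int zz^*\,\nu(dz)=\I$ and
\begin{equation}\label{Eq:Inv}
\E\int\varphi(M_t^*z)\,\nu(dz)=\int\varphi(z)\,\nu(dz)
\end{equation}
for all $t\ge0$ and all measurable $2$-homogeneous $\varphi$ that are nonnegative or bounded on the sphere.
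\end{lemma}

\begin{proof}
Identify $2$-homogeneous functions with functions on projective space. The operators $U_t\varphi(z)=\E\varphi(M_t^*z)$ form a semigroup. The positive measures satisfying $\int zz^*d\nu=\I$ form a nonempty compact convex set. The duals of the $U_t$ preserve this set, because $\E|M_tx|^2=|x|^2$. The Markov--Kakutani theorem gives a common fixed point $\nu$, which is \eqref{Eq:Inv}.

For smooth $\varphi$, It\^o's formula shows that the derivative of $U_t\varphi(z)$ at $t=0$ is
\[
\tfrac12\sum_k\widetilde V_k^2\varphi(z)+\widetilde V_0\varphi(z)+\sum_k\varphi(C_k^*z),
\]
where $\widetilde V_k$ and $\widetilde V_0$ differentiate along $L_k^*z$ and $G_0^*z$. On projective space, each of these is the induced vector field $V_k$ or $V_0$ plus a smooth multiplication operator. Thus, in the sense of distributions,
\[
\Big(\tfrac12\sum_kV_k^2-V_0+\sum_kb_kV_k+b\Big)\nu=\mathcal B\nu
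\]
with smooth $b_k,b$. Since the $C_k$ are invertible, $\mathcal B$ is built from diffeomorphisms and smooth multipliers, and it preserves every Sobolev space $H^s$. The fields on the left satisfy the bracket condition, because $SL_N(\F)$ acts transitively. By H\"ormander's subelliptic theorem~\cite{Hor}, there is $s_0>0$ such that a right-hand side in $H^s$ forces $\nu\in H^{s+s_0}$, for every $s$. A measure belongs to some $H^s$, so iteration shows that $\nu$ is smooth.
\end{proof}

\begin{lemma}[Exponential forgetting]\label{Lem:Forget}
For every unit vector $y$ and every Hermitian $B$,
\[
\E\big\|\Phi_tB-\Tr(\Phi_tB)P_{M_ty}\big\|_1\le Ce^{-ct}\|B\|_1 .
\]
\end{lemma}

\begin{proof}
The matrix inside the norm is linear in $B$, so we may take $B=P_x$ with $|x|=1$. Put $\xi=|M_tx|/|M_ty|$. The norm equals $2\xi|M_tx\wedge M_ty|$ and is at most $2|M_tx|^2$. Note that $|M_tx|^2=\int|\langle M_t^*z,x\rangle|^2d\nu$. The function $(a,b)\mapsto a^{5/4}b^{-1/4}$ is convex and homogeneous of degree one. By Jensen's inequality, \eqref{Eq:Inv} and the boundedness of $f$,
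\[
\E\big[|M_tx|^2\xi^{1/2}\big]\le\int|\langle z,x\rangle|^{5/2}|\langle z,y\rangle|^{-1/2}\,\nu(dz)\le C .
\]
Splitting according to whether $\xi\le b$, and using Lemma~\ref{Lem:Mix}, bounds the expectation by $Cbe^{-ct}+Cb^{-1/2}$. Take $b=e^{ct/2}$.
\end{proof}

\subsection{Response of the filter to hidden noise}

Given a unit vector $\psi_0$, let $\psi_t=M_t\psi_0/|M_t\psi_0|$ be the ideal pure filter, regarded up to phase. Define
\[
\cT_{s,t}B=\Phi_{s,t}B-\Tr(\Phi_{s,t}B)P_{\psi_t},\qquad R_{s,t}=\int_s^t\frac{\cT_{v,t}\cD P_{\psi_v}}{|M_{v,t}\psi_v|^2}\,dv .
\]
For $w\perp\psi$, put
\[
a(w,\psi)=(\cD P_\psi)[w]=\sum_k|\langle w,A_k\psi\rangle|^2 .
\]

\begin{lemma}[Stationary response]\label{Lem:Stat}
Let $\lambda=0$, and let the system start from $\psi_0$. As $t\to\infty$, the law of $(\psi_t,R_{0,t})$ converges weakly to a law $\Pi$ that does not depend on $\psi_0$, uniformly in $\psi_0$. The variables $\|R_{0,t}\|_1$ are uniformly integrable over $t$ and $\psi_0$. For $\Pi$-almost every $(\psi,R)$ and all $w\perp\psi$, we have $R[w]\ge0$, with strict inequality if $a(w,\psi)>0$.
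\end{lemma}

\begin{proof}
The process $\psi_t$ is Feller on a compact space, so it has an invariant law $\mu$. To prove convergence to $\mu$ we use the argument of~\cite{BFPP}. Fix a unit vector $y$. By Lemma~\ref{Lem:Forget} with $B=P_{\psi_t}$, the mean distance between $P_{\psi_{2t}}$ and $P_{M_{t,2t}y}$ is at most $Ce^{-ct}$. The second projector depends only on the increments of the record on $[t,2t]$. These have the law of a record started from $e^{t\cL}P_{\psi_0}$. By Lemma~\ref{Lem:Mix}, changing $\psi_0$ changes that law by at most $Ce^{-ct}$ in total variation. Hence the law of $\psi_t$ tends to $\mu$, uniformly in $\psi_0$.

By Lemma~\ref{Lem:Forget}, the integrand defining $R_{0,t}$ has mean norm at most $Ce^{-c(t-v)}$ under the law of the record. So $R_{0,t}-R_{t-m,t}$ has mean norm at most $Ce^{-cm}$. For fixed $m$, the conditional law of $(\psi_t,R_{t-m,t})$ given $\cF_{t-m}$ is a weakly continuous function of $\psi_{t-m}$, with bounded second moments. These facts give uniform integrability. Letting $t\to\infty$ and then $m\to\infty$, they also give convergence to the law $\Pi$ of $(\psi_0,R_{-\infty,0})$ for the two-sided stationary process.

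For that process and $w\perp\psi_0$, we have $M_{v,0}^*w\perp\psi_v$. Therefore
\[
R_{-\infty,0}[w]=\int_{-\infty}^0\sum_k\frac{|\langle w,M_{v,0}A_k\psi_v\rangle|^2}{|M_{v,0}\psi_v|^2}\,dv .
\]
Almost surely there is no count at time $0$, so the integrand tends to $a(w,\psi_0)$ as $v\uparrow0$. This proves the last claim.
\end{proof}

Given a unit vector $\psi$, write
\begin{equation}\label{Eq:Coord}
z=x\psi+\sqrt{1-|x|^2}\,w,\qquad x\in\F,\quad w\perp\psi,\quad |w|=1 .
\end{equation}
Under $dz$, the variables $x$ and $w$ are independent. The law $dw$ of $w$ is uniform, and $x$ has a density $\varrho(x)$ proportional to $(1-|x|^2)^{\beta(N-1)/2-1}$ on $|x|<1$. With $k_1=\frac32\varrho(0)$ and $k_2=2\pi\varrho(0)$, define
\begin{equation}\label{Eq:Kappa}
\Theta(\psi,R)=k_\beta\int a(w,\psi)\,R[w]^{\beta/2}f(w)\,dw,\qquad \kappa=\int\Theta\,d\Pi .
\end{equation}

\begin{lemma}\label{Lem:Kappa}
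The constant $\kappa$ is finite. Under Assumption~\ref{A2} it is positive.
\end{lemma}

\begin{proof}
Finiteness follows from the integrability of $R$. Apply the support theorem~\cite{SV} on the event of no counts. It shows that every neighborhood of a point reached by the control system has positive transition probability. By the Feller property, the support of $\mu$ is invariant under the control system. Under Assumption~\ref{A2} it is therefore the whole projective space.

Let $A_k$ be nonscalar. The nonempty open set $\{f>0\}$ contains a vector $w$ that is not an eigenvector of $A_k^*$. Hence some $\psi\perp w$ has $a(w,\psi)>0$. By continuity, $\int af\,dw>0$ on an open set of $\psi$, which has positive $\mu$-measure. By Lemma~\ref{Lem:Stat}, $\Theta>0$ almost surely on this set.
\end{proof}

For the rest of the paper $\psi_0$ is fixed arbitrarily. It is unrelated to the initial state of $\sigma$.

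\begin{proposition}[Expansion uniform in time]\label{Prop:Exp}
Let $B(t)=\sigma(t)-p(t)P_{\psi_t}$. Then
\begin{equation}\label{Eq:Robust}
\E\|B(t)\|_1\le C(e^{-ct}+\lambda).
\end{equation}
Suppose further that $\lambda\le U\eps$, with $U$ fixed and $\eps$ small. Put $\ell=\log^2\eps$. For $t\ge2\ell$, $s=t-\ell$ and $\Lambda=|M_{s,t}\psi_s|^2$,
\begin{equation}\label{Eq:Exp}
\E|p(t)-p(s)\Lambda|\le C\eps\ell,\qquad \E\|B(t)-\lambda p(s)\Lambda R_{s,t}\|_1\le C\eps^2\ell .
\end{equation}
\end{proposition}

\begin{proof}
Apply the map $X\mapsto X-\Tr(X)P_{\psi_t}$ to \eqref{Eq:Duhamel}. For any $s\le t$ this gives
\begin{equation}\label{Eq:B}
B(t)=\cT_{s,t}\sigma(s)+\lambda\int_s^t\cT_{v,t}\cD\sigma(v)\,dv .
\end{equation}
For $\cF_v$-measurable Hermitian $X$, Lemma~\ref{Lem:Forget} with $y=\psi_v$ yields
\begin{equation}\label{Eq:T}
\E\|\cT_{v,t}X\|_1\le Ce^{-c(t-v)}\E\|X\|_1 .
\end{equation}
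Since $\E\|\sigma(v)\|_1=1$, taking $s=0$ proves \eqref{Eq:Robust}.

Now let $s=t-\ell\ge\ell$. By \eqref{Eq:Duhamel} and \eqref{Eq:Robust}, for $v\in[s,t]$,
\[
\E\big\|\sigma(v)-p(s)|M_{s,v}\psi_s|^2P_{\psi_v}\big\|_1\le\E\|B(s)\|_1+C\lambda\ell\le C\eps\ell .
\]
Taking the trace at $v=t$ proves the first bound in \eqref{Eq:Exp}. Insert this approximation of $\sigma(v)$ in the integral in \eqref{Eq:B}. Since $|M_{s,v}\psi_s|^2=\Lambda/|M_{v,t}\psi_v|^2$, the main term is $\lambda p(s)\Lambda R_{s,t}$. By \eqref{Eq:T}, the remaining terms have mean norm at most $Ce^{-c\ell}+C\lambda\eps\ell\le C\eps^2\ell$.
\end{proof}

\section{Parameter estimation via banks of filters}\label{Sec:Est}

\subsection{Averaged dynamics of the selection probabilities}

Fix $n\ge2$ and $U>0$. For $u\in[0,U]^n$, let $\sigma_i$ solve \eqref{Eq:SME} with $\lambda=u_i\eps$ and initial state $\rho_i$. From now on $\sigma=(\sigma_i)_i$, $p=(p_i)_i$ and $B=(B_i)_i$ denote tuples. The selection probabilities of this bank are $\pi(t)=p(t)/|p(t)|_1$.

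A \emph{test function} is a function $F$ on $\R_+^n$ that is homogeneous of degree one and smooth, up to the boundary, away from the origin. Its gradient is bounded and homogeneous of degree zero. Hence, for nonzero $v,p\in\R_+^n$,
\begin{equation}\label{Eq:Lip}
|\nabla F(v)-\nabla F(p)|\le C\min\{1,|v-p|_1/|p|_1\}.
\end{equation}
Define
\[
m_t(F)=\E F(p(t)),\qquad \bar m_t(F)=\E\int F(\sigma(t)[z])\,\nu(dz).
\]
The numbers $m_t(F)$ determine the law of $\pi(t)$ under each hypothesis. The numbers $\bar m_t(F)$ do the same when the measurement $zz^*\nu(dz)$ is appended at time $t$. Finally, put
\[
J(\sigma)=\sum_iu_i\int\big(\partial_iF(\sigma[z])-\partial_iF(p)\big)\,(\cD\sigma_i)[z]\,\nu(dz),\qquad p_i=\Tr\,\sigma_i .
\]
This function is homogeneous of degree one in $\sigma$, and $|J(\sigma)|\le C|p|_1$.

\begin{lemma}[Interpolation identity]\label{Lem:Interp}
For every test function $F$,
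\[
\bar m_t(F)=\bar m_0(F)+\eps\int_0^t\E J(\sigma(s))\,ds .
\]
\end{lemma}

\begin{proof}
Fix $t$ and $z$, and let $v(s)=(\Phi_{s,t}\sigma(s))[z]=\sigma(s)[M_{s,t}^*z]$. By \eqref{Eq:Duhamel}, this path is absolutely continuous, with
\[
v_i'(s)=\eps u_i\,(\cD\sigma_i(s))[M_{s,t}^*z].
\]
For each $s$ we have $v(s)\ne0$ for $\nu$-almost every $z$, because $\nu$ has a density. As $F$ is Lipschitz, for almost every $z$,
\[
F(v(t))-F(v(0))=\int_0^t\nabla F(v(s))\cdot v'(s)\,ds .
\]
Integrate against $\Q\otimes\nu$. Fubini's theorem applies since $\nabla F$ is bounded. Given $\cF_s$, the integrand is a $2$-homogeneous function of $M_{s,t}^*z$, so \eqref{Eq:Inv} allows us to replace $M_{s,t}^*z$ by $z$. In the same way, $F(v(0))$ integrates to $\bar m_0(F)$. The terms $\partial_iF(p)$ in $J$ contribute nothing, because $\int(\cD\sigma_i)[z]\,d\nu=\Tr\,\cD\sigma_i=0$.
\end{proof}

Introduce the operator
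\[
\cG F(p)=
\begin{cases}
\displaystyle\int_\R\Big(F(x^2p+u\circ p)-x^2F(p)-\nabla F(p)\cdot(u\circ p)\Big)dx,&\beta=1,\\[3mm]
\displaystyle\tfrac12\sum_{i,j}u_iu_jp_ip_j\,\partial_i\partial_jF(p),&\beta=2.
\end{cases}
\]
By homogeneity and Taylor's formula, the integrand in the first line is at most $C|p|_1\min\{1,x^{-2}\}$ in absolute value. So $\cG F$ is continuous in $(u,p)$ and homogeneous of degree one in $p$. For $\beta=1$, replacing $u$ by $ru$ multiplies $\cG F$ by $r^{3/2}$. Differentiating in $r$ gives
\begin{equation}\label{Eq:Scale}
\int_\R\big(\nabla F(y^2p+r\,u\circ p)-\nabla F(p)\big)\cdot(u\circ p)\,dy=\tfrac32\sqrt r\;\cG F(p),\qquad r\ge0 .
\end{equation}

The next lemma is deterministic. It is the place where the two rates arise.

\begin{lemma}[Contribution of nearly orthogonal outcomes]\label{Lem:Zero}
Let $\sigma_i\ge0$ have traces $p_i$ with $|p|_1=1$, and let $\psi$ be a unit vector. Put $B_i=\sigma_i-p_iP_\psi$ and $\Delta=\sum_i\|B_i\|_1$.
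\begin{enumerate}
\item[(a)] We have $|J(\sigma)|\le C\omega(\Delta)$.
\item[(b)] Suppose that, along a sequence $\eps\to0$, the data $u,p,\psi$ converge to limits denoted by the same letters, and that $B_i/\eps\to u_ip_iR$, where $R[w]\ge0$ for $w\perp\psi$. Then $J(\sigma)/\omega(\eps)\to\Theta(\psi,R)\,\cG F(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates \eqref{Eq:Coord}, we have $\sigma[z]=|x|^2p+B[z]$ and $|B[z]|_1\le\Delta\le2$. By \eqref{Eq:Lip},
\begin{equation}\label{Eq:Dom}
|\nabla F(\sigma[z])-\nabla F(p)|\le C\min\{1,\Delta/|x|^2\}.
\end{equation}
The function $f$ is bounded, and $\varrho$ is bounded on $|x|\le1/2$. Integrating \eqref{Eq:Dom} proves (a).

For (b), identify the unit spheres of $\psi^\perp$ along the sequence by isometries tending to the identity. As $\eps\to0$ and $x\to0$, uniformly in $w$,
\begin{equation}\label{Eq:Loc}
f(z)\to f(w),\qquad(\cD\sigma_i)[z]\to p_i\,a(w,\psi),\qquad B[z]/\eps\to R[w]\,u\circ p .
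\end{equation}

Let $\beta=1$. The region $|x|>1/2$ contributes $O(\eps)$. On the rest substitute $x=\sqrt\eps\,y$. For $y\ne0$,
\[
\nabla F(\sigma[z])=\nabla F(\sigma[z]/\eps)\to\nabla F(y^2p+R[w]\,u\circ p).
\]
By \eqref{Eq:Dom}, the integrand is dominated by $C\min\{1,y^{-2}\}$. Dominated convergence, \eqref{Eq:Loc} and \eqref{Eq:Scale} give the claim.

Let $\beta=2$, and put $b=\sqrt{\log(1/\eps)}$. By \eqref{Eq:Dom}, the regions $|x|^2<b\eps$ and $|x|^2>1/b$ contribute $O(b\eps)=o(\omega(\eps))$. On the remaining annulus, both $x$ and $\eps/|x|^2$ tend to zero uniformly. Taylor's formula and \eqref{Eq:Loc} give there
\[
\nabla F\big(p+B[z]/|x|^2\big)-\nabla F(p)=\frac{\eps}{|x|^2}\Big(R[w]\,\nabla^2F(p)(u\circ p)+o(1)\Big).
\]
The integral of $|x|^{-2}$ over the annulus is $\pi\log(1/(b^2\eps))\sim\pi\log(1/\eps)$. So $J(\sigma)/\omega(\eps)$ tends to $2\pi\varrho(0)\,\cG F(p)\int a(w,\psi)R[w]f(w)\,dw$, as required.
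\end{proof}

\begin{proposition}[Averaging]\label{Prop:Av}
As $\eps\to0$, uniformly in $t\ge2\log^2\eps$, in $u\in[0,U]^n$ and in the initial states,
\[
\E J(\sigma(t))/\omega(\eps)-\kappa\,m_t(\cG F)\to0 .
\]
\end{proposition}

\begin{proof}
Take any sequence of such data with $\eps\to0$. It suffices to prove the claim along a subsequence, and we may assume that $u$ converges. With $s$ and $\Lambda$ as in Proposition~\ref{Prop:Exp}, let $\Q'$ have density $|p(s)|_1\Lambda/n$ with respect to $\Q$. This is a probability measure, and we write $\E'$ for its expectation. Under $\Q'$ and given $\cF_s$, the record on $[s,t]$ is that of the ideal system started from $\psi_s$. By Lemma~\ref{Lem:Stat}, $R_{s,t}$ is uniformly integrable under $\Q'$, and along a subsequence
\[
(\pi(s),\psi_t,R_{s,t})\Rightarrow(\pi_\infty,\psi,R),
\]
where $(\psi,R)$ has law $\Pi$ and is independent of $\pi_\infty$.

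Put $W=|p(t)|_1/(|p(s)|_1\Lambda)$ and $X_i=B_i(t)/(\eps|p(t)|_1)$. By \eqref{Eq:Exp}, the three quantities
\[
W-1,\qquad W\pi(t)-\pi(s),\qquad WX_i-u_i\pi_i(s)R_{s,t}
\]
tend to zero in $L^1(\Q')$. Hence $\pi(t)-\pi(s)$ and $X_i-u_i\pi_i(s)R_{s,t}$ tend to zero in probability, and $W(1+\sum_i\|X_i\|_1)$ is uniformly integrable. By homogeneity,
\[
\frac{\E J(\sigma(t))}{\omega(\eps)}=n\,\E'\bigg[W\,\frac{J(\sigma(t)/|p(t)|_1)}{\omega(\eps)}\bigg].
\]
By Lemma~\ref{Lem:Zero}(a), the variable in brackets is bounded by $CW(1+\sum_i\|X_i\|_1)$. By Lemma~\ref{Lem:Zero}(b) and Skorokhod's representation, it converges in law to $\Theta(\psi,R)\cG F(\pi_\infty)$. The right-hand side therefore tends to $n\kappa$ times the mean of $\cG F(\pi_\infty)$. The quantity $\kappa\,m_t(\cG F)=n\kappa\,\E'[W\cG F(\pi(t))]$ has the same limit.
\end{proof}

\subsection{The limit experiments}

For weights $\alpha_j>0$ with $\sum_j\alpha_j=1$, set
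\[
\Gamma(u,\alpha)=
\begin{cases}
\displaystyle\int_\R\Big(x^2+\sum_j\alpha_ju_j-\prod_j(x^2+u_j)^{\alpha_j}\Big)dx,&\F=\R,\\[3mm]
\displaystyle\tfrac12\sum_j\alpha_ju_j^2-\tfrac12\Big(\sum_j\alpha_ju_j\Big)^2,&\F=\CC .
\end{cases}
\]
Experiments are said to converge weakly if, for every finite set of parameters, the normalized vector of likelihoods converges in law under each of them. This is equivalent to the convergence of all Hellinger transforms $\E\prod_jp_j^{\alpha_j}$; see~\cite{LY}.

\begin{theorem}[Limit experiments at perfect detection]\label{Thm:Limit}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and let $\kappa\in(0,\infty)$ be given by \eqref{Eq:Kappa}. Fix $\tau>0$ and $\alpha$. Let $q_j$ be the density of $\PP_{u_j\eps,\rho_j}$ on the time interval $[0,\tau/h(\eps)]$. Then, uniformly in $u\in[0,U]^n$ and in the initial states,
\begin{equation}\label{Eq:Main}
\lim_{\eps\to0}\ \E\prod_jq_j^{\alpha_j}=e^{-\kappa\tau\Gamma(u,\alpha)}\int\prod_j\rho_j[z]^{\alpha_j}\,\nu(dz).
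\end{equation}
In particular, for every state $\rho$, the experiments $(\PP_{u\eps,\rho})_{u\ge0}$ on this interval converge weakly to the observation of
\begin{itemize}
\item a Poisson point process on $\R$ with intensity $\kappa\tau(x^2+u)\,dx$, if $\F=\R$;
\item a Gaussian variable with mean $u$ and variance $1/(\kappa\tau)$, if $\F=\CC$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{Lem:Cal}, $\E|q_j-p_j|\to0$ uniformly, where $p_j$ is the nominal density. By H\"older's inequality, replacing the $q_j$ by the $p_j$ changes the Hellinger transform by at most $\sum_j(\E|q_j-p_j|)^{\alpha_j}$. It therefore suffices to treat the nominal model.

Write $h=h(\eps)$, and let $F$ be a test function. Times below $2\log^2\eps$ contribute $O(\eps\log^2\eps)$ in Lemma~\ref{Lem:Interp}. Proposition~\ref{Prop:Av} then gives, uniformly for $\theta\in[0,\tau]$,
\begin{equation}\label{Eq:Forward}
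\bar m_{\theta/h}(F)=\bar m_0(F)+\kappa\int_0^\theta m_{\theta'/h}(\cG F)\,d\theta'+o(1).
\end{equation}
Moreover, $\int F(|\langle z,\psi_t\rangle|^2p)\,d\nu=F(p)$ and $F$ is Lipschitz. So \eqref{Eq:Robust} implies
\begin{equation}\label{Eq:Close}
|\bar m_t(F)-m_t(F)|\le C\sum_i\E\|B_i(t)\|_1\le C(e^{-ct}+\eps).
\end{equation}

The function $F_\alpha(p)=\prod_jp_j^{\alpha_j}$ satisfies $\cG F_\alpha=-\Gamma F_\alpha$ in the open orthant, where $\Gamma=\Gamma(u,\alpha)$. It is not smooth at the boundary, so we use the test functions
\[
F^\delta(p)=\prod_j(p_j+\delta|p|_1)^{\alpha_j},\qquad\delta>0.
\]
Each of $p_i\partial_iF^\delta$ and $p_ip_j\partial_i\partial_jF^\delta$ equals $F^\delta$ times a factor that is bounded uniformly in $\delta$. As $\delta\to0$, this factor converges locally uniformly in the open orthant. Since $F^\delta\to F_\alpha$ uniformly on bounded sets, and $F_\alpha$ vanishes on the boundary, these weighted derivatives also converge uniformly on bounded sets. For $\beta=1$, use Taylor's formula on $|x|\ge1$ in the definition of $\cG$. In both cases we obtain
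\[
|\cG F^\delta+\Gamma F^\delta|\le\eta(\delta)\,|p|_1,\qquad\eta(\delta)\to0,
\]
uniformly in $u$.

Insert $F^\delta$ in \eqref{Eq:Forward}, and use \eqref{Eq:Close} and Gronwall's inequality. This gives
\[
\big|m_{\tau/h}(F^\delta)-e^{-\kappa\tau\Gamma}\,\bar m_0(F^\delta)\big|\le C\eta(\delta)+o(1),
\]
with $C$ independent of $\delta$. Letting $\eps\to0$ and then $\delta\to0$ proves \eqref{Eq:Main}.

If all $\rho_j$ are equal, the integral in \eqref{Eq:Main} equals one. The remaining factor is the Hellinger transform of the stated Poisson or Gaussian experiment.
\end{proof}

\begin{remark}
The theorem gives the limit law of the selection probabilities of any finite bank, whether or not the true $u$ is one of its candidates. For $\F=\R$, the limiting weight of a candidate $u_j$ is proportional to
\[
\lim_{X\to\infty}e^{-2\kappa\tau u_jX}\prod_{|x_m|\le X}\big(1+u_j/x_m^2\big),
\]
where the $x_m$ are the Poisson points. The product form of \eqref{Eq:Main} shows that the information about the initial state decouples from the information about $u$. Assumption~\ref{A2} was used only to ensure that $\kappa>0$.
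\end{remark}

The uniformity in the initial states allows us to pass to arbitrarily long records. For $n=2$, let $\mathsf A_T=\E[q_1^{\alpha_1}q_2^{\alpha_2}]$, where $q_j$ is now the density of $\PP_{u_j\eps,\rho_j}$ on $[0,T]$.

\begin{corollary}[Error exponents]\label{Cor:Exp}
Under Assumptions~\ref{A1}--\ref{A3}, both the lower and the upper limit of $-T^{-1}\log\mathsf A_T$ as $T\to\infty$ equal
\[
\big(\kappa\,\Gamma(u,\alpha)+o(1)\big)\,h(\eps),\qquad\eps\to0 .
\]
In particular, the Bhattacharyya exponent ($\alpha_1=\alpha_2=\frac12$) for testing $\lambda=0$ against $\lambda=\eps$ is asymptotic to $\frac23\kappa\,\eps^{3/2}$ if $\F=\R$, and to $\frac18\kappa\,\eps^2\log(1/\eps)$ if $\F=\CC$.
\end{corollary}

\begin{proof}
The integral in \eqref{Eq:Main} is at most one. It is continuous in $(\rho_1,\rho_2)$ and positive, because $\nu$ has a density. Let $c_0>0$ be its minimum. By the Markov property, the supremum of $\mathsf A_T$ over initial states is submultiplicative in $T$, the infimum is supermultiplicative, and $\mathsf A_T$ is nonincreasing. Thus, for fixed $\tau$ and small $\eps$, uniformly in $u\in[0,U]^2$,
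\begin{equation}\label{Eq:TwoSided}
\big(\tfrac{c_0}2e^{-\kappa\tau\Gamma}\big)^{\lceil Th(\eps)/\tau\rceil}\le\mathsf A_T\le\big(2e^{-\kappa\tau\Gamma}\big)^{\lfloor Th(\eps)/\tau\rfloor}.
\end{equation}
Let $T\to\infty$, then $\eps\to0$, and then $\tau\to\infty$. The special case follows from $\int_\R(x^2+\frac12-|x|\sqrt{x^2+1})\,dx=\frac23$.
\end{proof}

\subsection{Estimating the parameter $\lambda$}

We adopt the ratio criterion of~\cite{LXDP}, together with its idea of refining the admissible interval. Fix $\delta\in(0,1)$. For an integer $\tau$ and a scale $\eps$, define the \emph{block estimate} as follows. Run the nominal filters with parameters $j\eps/\tau$, $0\le j\le\tau$, from the state $\I/N$ over a record of length $\tau/h(\eps)$. Return a candidate of maximal likelihood.

\begin{lemma}\label{Lem:Block}
Under Assumptions~\ref{A1}--\ref{A3}, there are $\tau$ and $\eps_0>0$ with the following property. For $0<\eps\le\eps_0$, $\lambda\in[0,\eps]$ and every state $\rho$, the block estimate differs from $\lambda$ by more than $\delta\eps/6$ with $\PP_{\lambda,\rho}$-probability at most $1/4$.
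\end{lemma}

\begin{proof}
Let $\Gamma(u,v)$ denote $\Gamma$ for two parameters $u,v\in[0,1]$ with equal weights. It equals $\frac12\int(\sqrt{x^2+u}-\sqrt{x^2+v})^2dx$ or $(u-v)^2/8$. In both cases
\[
|u-v|^2/8\le\Gamma(u,v)\le|u-v|^{3/2}.
\]
First let the record follow the nominal model from $\I/N$. Let $v$ be the point of the grid $\{j/\tau\}$ nearest to $\lambda/\eps$, and take $\tau\ge12/\delta$. The total variation distance is at most $\sqrt{2(1-\mathsf A)}$, where $\mathsf A$ is the affinity with equal weights. By Theorem~\ref{Thm:Limit}, the laws with parameters $\lambda$ and $v\eps$ are thus within $\sqrt{2\kappa}\,\tau^{-1/4}+o(1)$ of each other.

Under $v\eps$, the probability that another candidate is at least as likely is bounded by the affinity of the two. An error requires this for some candidate at distance at least $\delta\eps/12$ from $v\eps$. The error probability is therefore at most
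\[
\sqrt{2\kappa}\,\tau^{-1/4}+\tau\exp\big(-\kappa\tau(\delta/12)^2/8\big)+o(1),
\]
uniformly in $\lambda\le\eps$. For a general initial state this bound is multiplied by $N$, since $\rho\le\I$. Passing to the physical model adds $o(1)$, by Lemma~\ref{Lem:Cal}. Choose $\tau$ large and then $\eps_0$ small.
\end{proof}

\begin{algorithm}[Estimation of a small loss or noise strength]\label{Alg}\

\noindent\textit{Step 1:} Collect the record on $[0,T]$. Put $\eps_k=2^{-k}\eps_0$ and start with $k=0$.

\noindent\textit{Step 2:} Let $n_k=\lfloor Th(\eps_k)/\tau\rfloor$. If $n_k=0$, return $\hat\lambda=0$. Otherwise cut $n_k$ consecutive blocks of length $\tau/h(\eps_k)$ from the record, and let $\hat\lambda_k$ be a median of their block estimates at scale $\eps_k$.

\noindent\textit{Step 3:} If $\hat\lambda_k\ge\eps_k/3$, return $\hat\lambda=\hat\lambda_k$. Otherwise increase $k$ by one and repeat Step~2 on the same record.
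\end{algorithm}

\begin{theorem}[Optimal observation time]\label{Thm:Est}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. For every $\delta\in(0,1)$ there are $\eps_0,c,C>0$ such that the following holds for all $T>0$ and all states $\rho$.
\begin{enumerate}
\item[(i)] For $\lambda\in[0,\eps_0]$ and $r\in(0,\eps_0]$, the output of Algorithm~\ref{Alg} satisfies
\[
\PP_{\lambda,\rho}\big(|\hat\lambda-\lambda|>\max\{\delta\lambda,r\}\big)\le Ce^{-cTh(\max\{\lambda,r\})}.
\]
\item[(ii)] Let $\lambda\in(0,\eps_0]$, $r=(1-\delta)\lambda/4$ and $\lambda'\in[0,r]$. Every estimator $\tilde\lambda$ based on the record on $[0,T]$, even one that knows $\rho$, satisfies
\[
\PP_{\lambda,\rho}\big(|\tilde\lambda-\lambda|>\delta\lambda\big)+\PP_{\lambda',\rho}\big(|\tilde\lambda-\lambda'|>r\big)\ge ce^{-CTh(\lambda)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $x=Th(\max\{\lambda,r\})/\tau$. We may assume $x\ge1$, since otherwise the bound holds for large $C$. Let $k^*$ be the last index with $\eps_k\ge\max\{\lambda,r\}$. For $k\le k^*$, Lemma~\ref{Lem:Block} and the Markov property show that each block estimate errs with conditional probability at most $1/4$, given the preceding blocks. By the Azuma--Hoeffding inequality,
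\[
\PP_{\lambda,\rho}\big(|\hat\lambda_k-\lambda|>\delta\eps_k/6\big)\le e^{-n_k/8}.
\]
Since $n_k\ge\lfloor2^{k^*-k}x\rfloor$, the sum of these bounds over $k\le k^*$ is at most $Ce^{-x/8}$.

Suppose that none of these events occurs. If the algorithm stops at some $k\le k^*$, then $\lambda\ge\eps_k/3-\eps_k/6=\eps_k/6$, so the error is at most $\delta\lambda$. If it passes $k^*$, then
\[
\lambda<\eps_{k^*}/3+\eps_{k^*}/6=\eps_{k^*+1}<\max\{\lambda,r\}.
\]
This forces $\eps_{k^*+1}<r$. Both $\lambda$ and the output lie in $[0,\eps_{k^*+1}]$, so the error is less than $r$.

(ii) The two events of success are disjoint. The sum of the error probabilities is thus at least $\E\min\{q_1,q_2\}\ge\mathsf A_T^2/2$, with equal weights. Apply the lower bound in \eqref{Eq:TwoSided} with $\eps=\lambda$, $u=(1,\lambda'/\lambda)$ and $\tau=1$, decreasing $\eps_0$ if necessary.
\end{proof}

Take $r=\delta\lambda$ in (i) and $\lambda'=r$ in (ii). Relative accuracy $\delta$ at scale $\lambda$, with a small error probability $\gamma$, then requires a time of order $\log(1/\gamma)/h(\lambda)$, and this time suffices. Near $\lambda=0$, the optimal resolution $r$ is determined by $Th(r)\asymp1$. It is of order $T^{-2/3}$ for $\F=\R$ and $(T\log T)^{-1/2}$ for $\F=\CC$.

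\subsection{Driven nondemolition systems}

We now verify the assumptions for QND probes to which a drive has been added. The proof uses the Lie saturation method of Jurdjevic and Kupka~\cite{JK}.

\begin{proposition}\label{Prop:QND}
Let all $L_k$ and $C_k$ be real and diagonal, with the $C_k$ invertible. Suppose that the differences $l_i-l_j$, $i\ne j$, of the diagonal entries of $L_1$ are pairwise distinct. Suppose also that the graph with edges $\{i,j\}$ such that $H_{ij}\ne0$ is connected, and that some $A_k$ is nonscalar. Normalize $H$ to be traceless.
\begin{enumerate}
\item[(i)] If a diagonal unitary change of basis makes $\ii H$ and all $A_k$ real, then Assumptions~\ref{A1} and~\ref{A2} hold in that basis with $\F=\R$.
\item[(ii)] If no diagonal unitary change of basis makes $\ii H$ real, then they hold with $\F=\CC$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the closed semigroup generated by the matrices $\exp t(G_0^\circ+\sum_kv_kL_k^\circ)$, $t\ge0$. Put $\mathfrak w=\{X:e^{tX}\in\mathcal S\text{ for all }t\ge0\}$. This is a closed convex cone. Its edge $\mathfrak e=\mathfrak w\cap(-\mathfrak w)$ is the Lie algebra of the closed group $\mathcal S\cap\mathcal S^{-1}$, and conjugation by this group preserves $\mathfrak w$. We have $G_0^\circ\in\mathfrak w$. Letting $v_1\to\pm\infty$ gives $L_1^\circ\in\mathfrak e$.

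For $i\ne j$ put $X_{ij}=-\ii H_{ij}E_{ij}$, where $E_{ij}$ are the matrix units. We show that $X_{ij}\in\mathfrak e$, in decreasing order of $|l_i-l_j|$. Let $g=l_i-l_j>0$. Subtract from $G_0^\circ$ all the terms with a larger gap, and call the result $X$. By induction $X\in\mathfrak w$. As $s\to\pm\infty$, the matrices $e^{-g|s|}e^{sL_1}Xe^{-sL_1}$ tend to $X_{ij}$ and $X_{ji}$, so both lie in $\mathfrak w$. Their sum generates a periodic flow, and therefore lies in $\mathfrak e$. Hence $X_{ij},X_{ji}\in\mathfrak e$.

Choose the phases of the basis so that the $X_{ij}$ are real along a spanning tree; in case (i), use the given basis. These matrices generate $\mathfrak{sl}_N(\R)$, so $\mathfrak{sl}_N(\R)\subset\mathfrak e$. In case (i) this gives $\mathcal S=SL_N(\R)$.

In case (ii), the imaginary part $S$ of $G_0^\circ$ is nonzero, symmetric and traceless, and $\ii S\in\mathfrak w$. Conjugating by $SO(N)$, we can diagonalize $S$ and permute its entries arbitrarily. The sum over all permutations vanishes, so $\ii S\in\mathfrak e$. The set of $S'\in\mathfrak{sl}_N(\R)$ with $\ii S'\in\mathfrak e$ is thus a nonzero ideal. Hence $\mathcal S=SL_N(\CC)$.

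In both cases $\mathcal S=SL_N(\F)$, which gives Assumption~\ref{A2}. The Lie algebra generated by $G_0^\circ$ and the $L_k^\circ$ is normalized by $\mathcal S$. It is therefore a nonzero ideal, and equals $\mathfrak{sl}_N(\F)$.
\end{proof}

For detection losses the $A_k$ are real and diagonal, so one of the two cases always applies. As an example, take a qubit with $L_1=A_1=\sigma_z$, efficiency $1-\lambda$, no counting channel, and $H=\Omega\sigma_y+\Delta\sigma_z$. The time needed to estimate a small $\lambda$ within a fixed ratio has the order
\[
\lambda^{-2}\ \ (\Omega=0),\qquad \frac{\lambda^{-2}}{\log(1/\lambda)}\ \ (\Omega\ne0,\ \Delta\ne0),\qquad\lambda^{-3/2}\ \ (\Omega\ne0,\ \Delta=0).
\]
The first case is the QND setting of~\cite{LXDP}, where the record is a Wiener process with constant drift $\pm2\sqrt{1-\lambda}$. The other two follow from Proposition~\ref{Prop:QND} and Theorem~\ref{Thm:Est}. They hold equally for hidden dephasing of strength $\lambda$, which cannot be estimated at all when $\Omega=0$.

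\section{Conclusion}

Under the rank, controllability and calibration assumptions above, the estimation of a small loss or hidden noise is a nonregular problem with two universal limits. The symmetry class decides which one occurs, and a bank of nominal filters attains the optimal order of observation time in both.

The results are local at perfect detection, and the range $\eps_0$ in Theorem~\ref{Thm:Est} is not explicit. They do not cover singular jump operators, such as direct counting of fluorescence photons, for which our proof that $\nu$ is smooth does not apply. It remains open which rates occur when $\nu$ is singular, and how much feedback can improve them.

\appendix
\section{Calibration errors}

The proof below uses the two-sided master equation of~\cite{GM}; see also~\cite{GK}.

\begin{lemma}\label{Lem:Cal}
Suppose that Assumptions~\ref{A1} and~\ref{A3} hold. Let $q$ and $p$ be the physical and nominal densities on $[0,T]$, for the same $\lambda$ and $\rho$, and put $d=d(\lambda)$. For small $\lambda$,
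\[
1-\E\sqrt{qp}\le C(d+\lambda)(1+Td).
\]
In particular, $\E|q-p|\to0$ as $\eps\to0$, uniformly in $\rho$, in $\lambda\le U\eps$ and in $T\le\tau/h(\eps)$.
\end{lemma}

\begin{proof}
Regard the operators $\sqrt\lambda A_k$ as additional diffusive channels, driven by new independent Wiener processes. Let $X'$ and $X$ be the resulting physical and nominal propagators at time $T$. The enlarged records have densities $\Tr(X'\rho X'^*)$ and $\Tr(X\rho X^*)$. Discarding data increases the affinity, so the Cauchy--Schwarz inequality gives
\[
\E\sqrt{qp}\ge|\E\,\Tr(X'\rho X^*)|=|\Tr\,e^{T\mathcal M}\rho| .
\]
Here, by It\^o's formula and with $G^\lambda$ the physical version of $G$,
\[
\mathcal MB=G^\lambda B+BG^*+\sum_kL_k^\lambda BL_k^*+\sum_kC_k^\lambda BC_k^*+\lambda\cD B .
\]
We have $\mathcal M=\cL+O(d+\lambda)$. Also $\Tr\,\mathcal MB=\Tr(SB)$ for a matrix $S=O(d)$ that satisfies
\[
S+S^*=-\sum_k(L_k^\lambda-L_k)^*(L_k^\lambda-L_k)-\sum_k(C_k^\lambda-C_k)^*(C_k^\lambda-C_k)=O(d^2).
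\]
By Lemma~\ref{Lem:Mix}, zero is a simple eigenvalue of $\cL$, and the rest of its spectrum has negative real part. Let $\rho_\infty$ be the stationary state. Then $\mathcal M$ has a simple eigenvalue $\zeta$ near zero, with an eigenvector $B=\rho_\infty+O(d+\lambda)$ of trace one. Thus
\[
\mathrm{Re}\,\zeta=\mathrm{Re}\,\Tr(SB)=O(d(d+\lambda)).
\]
Let $\mathcal P$ be the spectral projection for $\zeta$. The functional $\Tr\circ(1-\mathcal P)$ has norm $O(d+\lambda)$, and $e^{T\mathcal M}(1-\mathcal P)$ is bounded uniformly in $T$. Hence
\[
\Tr\,e^{T\mathcal M}\rho=e^{T\zeta}\big(1+O(d+\lambda)\big)+O(d+\lambda),
\]
which proves the inequality. In the stated range, both $d$ and $\lambda$ are $o(\sqrt{h(\eps)})$, so its right-hand side tends to zero.
\end{proof}

\end{document}
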